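Claude

*Autonomous unpublished manuscript*

Article

# Minimax Estimation of Treatment Effects When the Propensity Score Jumps Across an Unknown Hölder Frontier

**Abstract:** Treatments are often assigned by thresholds, and outcomes often change abruptly, yet minimax theory for treatment effects rests largely on continuous nuisance functions. We determine the minimax rate, up to constants, in a model with a discontinuity. The propensity score jumps, by an amount bounded away from zero, when one of $d$ covariates crosses an unknown $\beta$-Hölder function of the others. Its two pieces and the unknown covariate density have smoothness at least $\max(d,3)/2$. The response functions are bounded and need not be continuous. The target is the conditional average treatment effect given $q\le d-2$ of the other covariates, and it is assumed to be $\beta$-Hölder. The minimax root mean squared error has order

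$$n^{-\frac{\beta}{2\beta+q}}+n^{-\kappa},\qquad \kappa=\frac{1}{\beta+d-1}\left(\beta+\frac{d-1-q}{3+(d-1)/\min(\beta,1)+q/\beta}\right).$$

A new meta-learner attains this rate. In this model, the average treatment effect is root-$n$ estimable exactly when $\beta\ge1/\sqrt3$ for $d=2$, and exactly when $\beta\ge d(d-1)/(d+2)$ for $d\ge3$.

**Keywords:** conditional average treatment effect; causal inference; minimax optimality; discontinuity; boundary fragment

**MSC:** 62D20; 62G05; 62C20

## 1. Introduction

Many decisions in medicine and public policy require the effect of a treatment, either on average or as a function of a few characteristics. With observational data, this effect must be adjusted for a longer list of covariates. Its accuracy then depends on two nuisance components: the propensity score and the response functions.

Early work developed weighting and augmented weighting estimators and their efficiency theory [1,2]. Ref. [3] extended weighting to the conditional average treatment effect (CATE) given a subset of the covariates. Machine learning brought the Tlearner and Xlearner [4] and doubly robust methods [5–7], whose bias is bounded by a product of two nuisance errors.

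Over Hölder classes, higher-order corrections improve on this product and attain minimax rates for average effects under conditions on the covariate density [8,9]. Corresponding results for the CATE appear in [10,11]. Recent work treats global risks [12] and the smoothness of the design [13].

These minimax results concern continuous responses. Zhao and Zhou [14] name discontinuities as a reason to weaken the Lipschitz assumption of [4], and three of their simulations use a step-shaped effect. Their theory, however, stops at Hölder continuity. The case left open is a natural one. A guideline may recommend treatment when a score falls below a patient-specific cutoff, and the benefit may change near that cutoff.

Regression with jumps is well understood. A jump across a $\beta$-Hölder surface in $d$ dimensions contributes $n^{-\beta/(\beta+d-1)}$ to the minimax squared error [15,16]. With optimal nuisance estimators, the product bound therefore gives a bias of this order, and a root-$n$ guarantee only for $\beta\ge d-1$. Integrals of a single boundary can be estimated faster than the boundary itself [15,17]. Those results do not cover sampling that is distorted by a second unknown boundary. To our knowledge, the minimax rate for treatment effects in this situation was unknown.

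We find this rate for every $\beta>0$ and $d\ge2$, when the propensity score has one jump of non-vanishing size and is sufficiently smooth elsewhere (Assumptions 1–4). The estimator, which we call the Jlearner, compares pairs of units at a scale much finer than the precision with which the frontier can be located. Its bias is polynomially smaller than the product bound, and it needs no model for the responses. The matching lower bound for the new term holds even when all nuisance functions are piecewise constant with known values. We also show that the gain in the exponent disappears as the number of propensity frontiers grows.

Section 2 gives the model and the algorithm. Section 3 states the lower and upper bounds, and Section 4 applies them to the average treatment effect. Section 5 concludes. Appendix A contains the proofs.

## 2. Methodology

### 2.1. Models and Assumptions

We observe $n$ independent copies of $(X,W,Y)$, where $W\in\{0,1\}$ is the treatment and $Y=Y^W$ is the observed potential outcome. Let $d\ge2$ and $D=d-1$, and write $X=(U,V)\in[0,1]^D\times[0,1]$. Let $p$ be the density of $X$, and put

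$$e(x)=\mathbb P(W=1\mid X=x),\qquad \mu_a(x)=\mathbb E[Y^a\mid X=x],\qquad \tau=\mu_1-\mu_0.$$

Let $Z$ consist of the first $q$ coordinates of $U$, where $0\le q\le d-2$. The target and the expected mean squared error are

$$\theta(z)=\mathbb E[Y^1-Y^0\mid Z=z],\qquad \mathrm{EMSE}(\mathcal P,\hat\theta)=\mathbb E\big[(\hat\theta(Z)-\theta(Z))^2\big],$$

where $Z$ in the second formula is a new draw. For $q=0$, $\theta$ is the average treatment effect (ATE).

Fix $\beta>0$, $\alpha\ge\max(d,3)/2$, $L\ge1$ and $0<\eta\le1/3$. The Hölder ball $\mathcal H(s,L)$ is recalled in Definition 1.

**Assumption 1** (Ignorability). *$(Y^0,Y^1)\perp W\mid X$, and $\mathbb E[(Y^a)^2\mid X]\le L$ for $a=0,1$.*

**Assumption 2** (Covariates). *$p\in\mathcal H(\alpha,L)$ and $p\ge\eta$.*

**Assumption 3** (One Frontier). *There are $e^-,e^+\in\mathcal H(\alpha,L)$ on $[0,1]^d$ and $g\in\mathcal H(\beta,L)$ on $[0,1]^D$ such that*

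$$e(u,v)=\begin{cases}e^-(u,v),&v\le g(u),\\ e^+(u,v),&v>g(u).\end{cases}$$

*Moreover, $1/4\le g\le3/4$, $\eta\le e^\pm\le1-\eta$ and $e^--e^+\ge\eta$.*

**Assumption 4** (Target). *If $q\ge1$, then $\theta\in\mathcal H(\beta,L)$.*

**Remark 1.** The functions $p,e^\pm,g,\mu_0,\mu_1$ are all unknown. The exponent in Assumption 4 is the one produced by averaging across a jump. For example, if $X$ is uniform and $\tau=\mathbb I(v\le\tilde g(u))$ with $\tilde g\in\mathcal H(\beta,L)$, then $\theta(z)=\int\tilde g(z,u')\,du'$ belongs to $\mathcal H(\beta,L)$.

Throughout, $c$ and $C$ are positive constants that depend only on the fixed parameters. We use the notation

$$\bar\beta=\min(\beta,1),\qquad \nu=D/\bar\beta,\qquad \kappa=\frac1{\beta+D}\Big(\beta+\frac{D-q}{3+\nu+q/\beta}\Big),\qquad r=\max\big(n^{-\beta/(2\beta+q)},n^{-\kappa}\big),$$

and the scales

$$\ell=1/\lceil n^{1/(\beta+D)}\rceil,\qquad w=\ell^\beta,\qquad \lambda=\ell^{(D-q)/(3+\nu+q/\beta)}.\tag{1}$$

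Thus $nw\ell^D\asymp1$ and $w\lambda\asymp n^{-\kappa}$. We divide $[0,1]^D$ into *cells* $I$ of side $\ell$.

### 2.2. Meta-Algorithms

The Tlearner subtracts two fitted responses. The Xlearner regresses imputed effects on the covariates. The doubly robust learner regresses a pseudo-outcome whose conditional bias, in the treated arm, is $(\mu_1-\hat\mu_1)(e/\hat e-1)$. If $\mu_1$ jumps near $g$, both factors can have order one on a band of width $w$.

The second-order correction of [8] estimates this bias from pairs of nearby units. Two difficulties arise at a jump. First, a Taylor expansion of $1/e$ around $\hat e$ fails in the band, because $e-\hat e$ is not small there. Second, using the finest pairs throughout the cube adds too much variance.

### 2.3. Jlearner

The Jlearner (jump learner) uses the finest pairs only near the estimated frontier. It also replaces the tangent to $1/e$ by a secant through two nodes $e_1,e_2$:

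$$\frac1{e_1}-\frac{e-e_1}{e_1e_2}=\frac1e-\frac{(e-e_1)(e-e_2)}{e\,e_1e_2}.\tag{2}$$

If the nodes estimate $e^+$ and $e^-$, the last term is small on both sides of the frontier.

Split the sample into four folds of size $n'=\lfloor n/4\rfloor$.

**The frontier.** Take a fixed, sufficiently fine finite net, in the uniform norm, of the triples $(e^-,e^+,g)$ allowed by Assumption 3. On fold 1, choose the triple $(e_*^-,e_*^+,g_*)$ in the net whose propensity score fits $W$ best in least squares. Put $\bar e=(e_*^-+e_*^+)/2$.

For a cell $I$ with corner $u_I$, let $\mathcal G_I$ be the set of polynomials in $(u-u_I)/\ell$ of degree less than $\beta$, with coefficients in $w\mathbb Z$ and values in $[0,1]$ on $I$. Using fold 2, define $\hat g$ on $I$ as a maximizer over $f\in\mathcal G_I$ of

$$S_I(f)=\sum_{i:\,U_i\in I}\xi_i\,\mathbb I(V_i\le f(U_i)),\qquad \xi_i=W_i-\bar e(X_i).\tag{3}$$

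For $x=(u,v)$, put $t(x)=|v-\hat g(u)|/w$. The *strip* is the set where $t(x)\le\log^2n$.

**The two levels.** Let $k_0$ be a bounded function supported on $[1,2]$ with $\int t^jk_0(t)\,dt=\mathbb I(j=0)$ for integers $0\le j<\alpha$. For a bandwidth $b$, define

$$K_b^\pm(x,x')=\prod_{j=1}^d\frac1{h_j}\,k_0\Big(\frac{s_j(x'_j-x_j)}{h_j}\Big),\qquad h_d=b,\quad h_j=(b/C_1)^{1/\bar\beta}\ \ (j\le D).$$

For $j\le D$, the sign $s_j$ is $+1$ if $x_j\le1/2$ and $-1$ otherwise. The same rule defines $s_d$ when $v\notin[1/8,7/8]$. When $v\in[1/8,7/8]$, we take $s_d=+1$ in $K^+_b$ and $s_d=-1$ in $K^-_b$. The constant $C_1\ge1$ is large enough that $|g(u')-g(u)|\le b/2$ on the support for every $g\in\mathcal H(\beta,L)$.

Let $b_1=n^{-1/(2\alpha+1+\nu)}$. On fold 3, let $\hat p(x)$ be the average of $K^+_{b_1}(x,X_i)$, clipped to $[\eta,L]$. Let $\hat e^\pm(x)$ be the average of $K^\pm_{b_1}(x,X_i)W_i/\hat p(x)$, clipped to $[\eta,1-\eta]$. Set

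$$(e_1,e_2)=\begin{cases}(\hat e^+,\hat e^+)&\text{above the strip},\\(\hat e^+,\hat e^-)&\text{in the strip},\\(\hat e^-,\hat e^-)&\text{below the strip}.\end{cases}$$

**The pairs.** Let $b_2=r^{1/\alpha}$. Put $\Pi(x,\cdot)=K^+_{b_2}(x,\cdot)$ above the strip and $\Pi(x,\cdot)=K^-_{b_2}(x,\cdot)$ below it. For $x$ in the strip, with $u\in I$, let $\lambda_x=\lambda(1+t(x))^2$ and let $\Pi(x,\cdot)$ be the uniform density on

$$B(x)=\Big\{(u',v'):\ u'\in I,\ \|u'-u\|_\infty\le\ell\lambda_x^{1/\bar\beta},\ \big|(v'-\hat g(u'))-(v-\hat g(u))\big|\le w\lambda_x\Big\}.$$

On fold 4, with $e_1,e_2,\hat p$ evaluated at $X_i$, define

$$R_i=\frac1{(n'-1)\hat p}\sum_{j\ne i}\Pi(X_i,X_j)(W_j-e_1),$$

$$\Gamma_i=W_iY_i\Big(\frac1{e_1}-\frac{R_i}{e_1e_2}\Big)-(1-W_i)Y_i\Big(\frac1{1-e_1}+\frac{R_i}{(1-e_1)(1-e_2)}\Big).\tag{4}$$

**The final regression.** Divide $[0,1]^q$ into cubes of side $h=1/\lceil r^{-1/\beta}\rceil$. Let the vector $\phi$ collect orthonormal bases of the polynomials of degree less than $\beta$ on each cube. For $q=0$, take $\phi=1$. Let $\hat\gamma$ and $\hat\Sigma$ be the averages of $\phi(Z_i)\Gamma_i$ and $\phi(Z_i)\phi(Z_i)^\top$ over fold 4, and raise every eigenvalue of $\hat\Sigma$ below $\eta$ to $\eta$. The estimator $\hat\theta_J$ is $\phi^\top\hat\Sigma^{-1}\hat\gamma$, clipped to $[-L,L]$.

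**Algorithm 1** Jlearner

1. On fold 1, compute the separating level $\bar e$.
2. On fold 2, estimate the frontier by (3).
3. On fold 3, estimate the density and the two propensity levels.
4. On fold 4, form the pseudo-outcomes (4).
5. Regress them on $Z$ and return $\hat\theta_J$.

**Remark 2.** The boxes $B(x)$ grow with the distance from $\hat g$. This keeps the factor $\log^2n$ in the width of the strip out of the rate.

## 3. Asymptotic Properties

### 3.1. Fundamental Definitions and Results

**Definition 1.** *A function belongs to $\mathcal H(s,L)$ if its derivatives of all orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.*

**Definition 2.** *Let $\mathcal D$ be the class of distributions satisfying Assumptions 1–4. For any class $\mathcal C$, write $\mathcal R_n(\mathcal C)=\inf_{\hat\theta}\sup_{\mathcal P\in\mathcal C}\mathrm{EMSE}(\mathcal P,\hat\theta)$.*

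**Definition 3.** *For $J\ge1$, let $\mathcal D_J$ be the class of ignorable distributions with uniform covariates, outcomes in $\{0,1\}$, and*

$$\mu_0=\frac12,\qquad \mu_1=\frac{1+\mathbb I(v\le\tilde g(u))}3,\qquad e=\frac13+\frac1{3J}\sum_{j=1}^J\mathbb I(v\le g_j(u)),$$

*where $\tilde g,g_1,\dots,g_J\in\mathcal H(\beta,L)$ take values in $[1/4,3/4]$.*

In these classes only the frontiers are unknown, and

$$\theta(z)=\frac13\int\tilde g(z,u')\,du'-\frac16.\tag{5}$$

In particular, $\mathcal D_1\subset\mathcal D$. We also need a special case of Assouad's embedding theorem [18].

**Lemma 1.** *For $0<\bar\beta\le1$, there are an integer $N$ and a map $\Psi:[0,1]^D\to\mathbb R^N$ such that*

$$c\|u-u'\|^{\bar\beta}\le\|\Psi(u)-\Psi(u')\|\le C\|u-u'\|^{\bar\beta}.$$

For $\bar\beta=1$, take the identity. In all cases, the preimage under $\Psi$ of a ball of radius $t$ has volume at most $Ct^\nu$.

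### 3.2. The Convergence Rate in General

**Theorem 1** (Minimax Lower Bound). *Let $d\ge2$, $0\le q\le d-2$ and $\beta>0$. For all sufficiently large $n$,*

$$\mathcal R_n(\mathcal D_1)\ge c\,n^{-2\kappa},\qquad \mathcal R_n(\mathcal D)\ge c\big(n^{-2\beta/(2\beta+q)}+n^{-2\kappa}\big).$$

The construction uses two scales. Both frontiers follow a common random surface of amplitude $w$, which the data cannot resolve. They differ by a much smaller random amount of order $w\lambda$. We match moments of this difference, following the principle of [19], and the common surface suppresses the remaining signal. The Fourier estimate behind the last step is related to the averaging arguments of geometric discrepancy theory [20].

**Proof of Theorem 1.** See Appendix A.1. $\square$

### 3.3. The Convergence Rate of the Jlearner

**Theorem 2.** *Let $d\ge2$, $0\le q\le d-2$, $\beta>0$ and $\alpha\ge\max(d,3)/2$. For all sufficiently large $n$,*

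$$\sup_{\mathcal P\in\mathcal D}\mathrm{EMSE}(\mathcal P,\hat\theta_J)\le C\big(n^{-2\beta/(2\beta+q)}+n^{-2\kappa}\big).$$

*Hence $\mathcal R_n(\mathcal D)\asymp n^{-2\beta/(2\beta+q)}+n^{-2\kappa}$.*

The first term is the ordinary regression rate of an oracle who observes $Y^1-Y^0$. The second is the cost of the unknown frontier. When the second term dominates, Theorem 1 shows that the cost is the same for arbitrary responses as for the two-valued responses in $\mathcal D_1$.

**Proof of Theorem 2.** See Appendix A.2. $\square$

### 3.4. The Convergence Rate with Several Frontiers

**Theorem 3.** *Let $d\ge2$, $0\le q\le d-2$, $\beta>0$ and $J\ge1$ be fixed. For all sufficiently large $n$,*

$$c\,n^{-\frac2{\beta+D}\left(\beta+\frac{D-q}{J+1}\right)}\le\mathcal R_n(\mathcal D_J)\le C\,n^{-\frac{2\beta}{\beta+D}}.$$

For $J>2+\nu+q/\beta$, the lower bound is polynomially larger than $n^{-2\kappa}$. As $J\to\infty$, its exponent tends to that of the product bound. Thus the number of pieces of the propensity score affects the minimax exponent. In regression, a fixed number of pieces does not affect the exponent [16].

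**Proof of Theorem 3.** See Appendix A.3. $\square$

## 4. Applications

Define

$$\beta_*(2)=\frac1{\sqrt3},\qquad \beta_*(d)=\frac{d(d-1)}{d+2}\quad(d\ge3).$$

**Corollary 1.** *Let $q=0$ and $\alpha\ge\max(d,3)/2$.*

1. *The ATE can be estimated with mean squared error $O(1/n)$ uniformly over $\mathcal D$ if and only if $\beta\ge\beta_*(d)$.*
2. *If $\beta>\beta_*(d)$ and also $\alpha>d/2$, a version $\hat\theta$ of the Jlearner satisfies $\sqrt n(\hat\theta-\theta)\Rightarrow N(0,\operatorname{Var}\Gamma^*)$ at every $\mathcal P\in\mathcal D$, where*

$$\Gamma^*=\tau(X)+\frac{W(Y-\mu_1(X))}{e(X)}-\frac{(1-W)(Y-\mu_0(X))}{1-e(X)}.$$

The limiting variance is the nonparametric efficiency bound of [2].

**Proof of Corollary 1.** See Appendix A.4. $\square$

**Table 1.** Frontier smoothness needed for root-$n$ estimation of the ATE.

| Dimension $d$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
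| Product bound | 1 | 2 | 3 | 5 | 9 |
| Exact threshold over $\mathcal D$ | $1/\sqrt3$ | 1.2 | 2 | 3.75 | 7.5 |

For a Lipschitz frontier and general $q$, we have $\kappa=(2d+1)/\{d(d+2+q)\}$. This is smaller than the oracle exponent $1/(2+q)$ exactly when $q\le d-3$. Over $\mathcal D$, the oracle rate is therefore lost as soon as three covariates are averaged out.

## 5. Conclusions

We have determined the minimax rate for average and partially conditional treatment effects when the propensity score jumps across one unknown Hölder frontier. The rate combines two scales: the precision with which the frontier can be located, and the finer precision at which pairs of units reveal the remaining bias.

The upper bound assumes known smoothness indices, a frontier that is a graph, a jump bounded away from zero, and sufficiently smooth pieces and density. Relaxing these conditions remains open, as does the exact exponent for a fixed number $J\ge2$ of frontiers. We have not studied finite-sample performance.

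## Appendix A

### Appendix A.1

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The first lemma is a mixture version of Assouad's lemma [21]. For $\varepsilon\in\{0,1\}^B$, let $\varepsilon^b$ denote $\varepsilon$ with coordinate $b$ flipped.

**Lemma A1.** *For each $\varepsilon\in\{0,1\}^B$, take a prior on distributions in a class $\mathcal C$ with uniform covariates and $|\theta|\le1$. Let $\bar\theta_\varepsilon$ be the prior mean of $\theta$, and let $\mathbb Q_\varepsilon$ be the mixture law of a sample of size $\mathrm{Poisson}(2n)$. Suppose that $\Delta\ge1/n$ and that, uniformly in $\varepsilon$:*

1. *$\bar\theta_\varepsilon=\bar\theta_0+\sum_b\varepsilon_bf_b$, where the $f_b$ are orthogonal and $\|f_b\|_2^2\ge\Delta^2/B$;*
2. *the prior mean of $\|\theta-\bar\theta_\varepsilon\|_2^2$ is $o(\Delta^2)$;*
3. *$\sum_bH^2(\mathbb Q_\varepsilon,\mathbb Q_{\varepsilon^b})\le B/4$.*

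*Then $\mathcal R_n(\mathcal C)\ge c\Delta^2$ for large $n$.*

**Proof of Lemma A1.** We may clip an estimator to $[-1,1]$. Applying it to $n$ observations of the Poisson sample, when these are available, adds $O(\exp(-cn))$ to its risk.

Draw $\varepsilon$ uniformly. Obtain $\hat\varepsilon_b\in\{0,1\}$ by rounding the coefficient of $f_b$ in $\hat\theta-\bar\theta_0$. Total variation is at most $H$, so its average over neighboring pairs is at most $1/2$. Therefore

$$\mathbb E\|\hat\theta-\bar\theta_\varepsilon\|_2^2\ge\frac{\Delta^2}{4B}\sum_b\mathbb P(\hat\varepsilon_b\ne\varepsilon_b)\ge\frac{\Delta^2}{16}.$$

Now use condition 2 and $\|\hat\theta-\theta\|_2^2\ge\frac12\|\hat\theta-\bar\theta_\varepsilon\|_2^2-\|\theta-\bar\theta_\varepsilon\|_2^2$. $\square$

**Lemma A2.** *For $s\in[-1,1]$ and $y\in\mathbb R^j$, put*

$$M_s(y)=\prod_{i=1}^j\frac{\exp(-\mathrm isy_i)+\exp(-\mathrm i\min(s,0)y_i)}2.$$

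*For every integer $m\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with different means such that, for all $j$ and $y$,*

$$\Big|\int M_s(y)\,(\pi_1-\pi_0)(ds)\Big|\le2\min(1,\|y\|_1)^m.$$

**Proof of Lemma A2.** Inverting a Vandermonde matrix gives a finitely supported signed measure $\sigma_+$ on $(0,1]$ with $\int s^l\,d\sigma_+=\mathbb I(l=1)$ for $0\le l<m$. Let $\sigma_-$ be its reflection, and put $\sigma=2\sigma_++\sigma_-$. Then $\sigma$ has total mass zero and first moment one. Let $\pi_1,\pi_0$ be its normalized positive and negative parts.

On each half-line, $M_s(y)$ is an average of functions $\exp(-\mathrm ist)$ with $|t|\le\|y\|_1$. Its $m$th derivative in $s$ is therefore bounded by $\|y\|_1^m$. Expand it at zero to degree $m-1$, separately on the two half-lines. The terms of degree other than one integrate to zero under both $\sigma_+$ and $\sigma_-$.

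The right derivative at zero is $-\frac{\mathrm i}2\sum y_i$, and the left derivative is $-\mathrm i\sum y_i$. The corresponding first moments of $\sigma$ are $2$ and $-1$, so the linear terms cancel. Only the Taylor remainder is left. Combining its bound with $|M_s|\le1$ proves the lemma. $\square$

**Proof of Theorem 1.** Let $\rho=c_1\lambda$, where $c_1\in(0,1]$ will be chosen last. Take $\pi_0,\pi_1$ from Lemma A2 with $2m>3+\nu$.

*Step 1: The priors.* In each cell, rescale $u$ to $[0,1]^D$ and replace $v$ by $(v-1/2)/(c_0w)$, where $c_0$ is a small constant. Call the rescaled region $[0,1]^D\times[-2,2]$ a *box*.

Let $\chi$ be a smooth function with values in $[0,1]$, supported in the open unit cube and equal to one on $[1/4,3/4]^D$. Put $\Phi=(1,\Psi)$, with $\Psi$ from Lemma 1. Let $\zeta\in\mathbb R^{N+1}$ have a smooth, compactly supported density $\varphi$, chosen so that

$$G(u)=\chi(u)\langle\zeta,\Phi(u)\rangle$$

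satisfies $|G|\le1$.

Divide $[1/4,3/4]^q$ into $\lfloor\rho^{-1/\beta}\rfloor^q$ equal cubes. For each cube $b$, let $\psi_b$ be the rescaled copy of a fixed nonzero smooth bump, with values in $[0,1]$, supported in the interior of $b\times[1/4,3/4]^{D-q}$. Cells with the same first $q$ coordinates share the same labels $b$. The total number of labels is

$$B\asymp\ell^{-q}\rho^{-q/\beta}.$$

Given $\varepsilon\in\{0,1\}^B$, draw $\zeta$ and $s_b\sim\pi_{\varepsilon_b}$ independently, and independently across cells. In rescaled coordinates, the propensity frontier and the response frontier are

$$g_1=G,\qquad \tilde g=G+\rho\sum_bs_b\psi_b.$$

Both are supported inside the cell and have bounded $\beta$-Hölder norm, uniformly in $\rho$. Since $w=\ell^\beta$, the frontiers in the original coordinates satisfy Definition 3 when $c_0$ is small. The priors are thus supported on $\mathcal D_1$.

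By (5), condition 1 of Lemma A1 holds with $\Delta\asymp w\rho$, because $\pi_0$ and $\pi_1$ have different means. At each $z$, the random part of $\theta(z)$ is an average of $\ell^{-(D-q)}$ independent terms of size $O(w)$. Its variance is $O(w^2\ell^{D-q})=o(w^2\rho^2)$ by (1). This gives condition 2.

*Step 2: The likelihood in one box.* Put

$$A=\mathbb I(v\le G(u)),\qquad \tilde A=\mathbb I(v\le\tilde g(u)),\qquad Q=(\tilde A+A\tilde A)/2.$$

Then $e=(1+A)/3$ and $e\mu_1=(1+A+2Q)/9$. Hence the conditional probability of each value of $(W,Y)$ is a linear combination of $1,A,Q$ with coefficients bounded by one. Each such probability is at least $1/9$.

Let $\Theta$ be the indicator of $[-4,0]$. In the box, $A=\Theta(v-G(u))$. Where $\psi_b(u)>0$,

$$Q=\tfrac12\Theta\big(v-G(u)-\rho s_b\psi_b(u)\big)+\tfrac12\Theta\big(v-G(u)-\rho\min(s_b,0)\psi_b(u)\big),$$

and $Q=A$ where all the bumps vanish. We use these formulas to extend $A$ and $Q$ to all $v\in\mathbb R$.

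Suppose the box contains $k$ observations, and fix their values of $(W,Y)$. Let $F_\varepsilon$ be the mixture probability of these values, as a function of the $k$ locations. We claim that

$$\sum_b\|F_\varepsilon-F_{\varepsilon^b}\|_2^2\le C^k\rho^{3+\nu},\tag{A1}$$

where the norm is taken over $k$ copies of the box.

Expand the product of the $k$ conditional probabilities into $3^k$ terms. It suffices to prove (A1) for the prior expectation of a product of $j\le k$ factors, each equal to $A$ or $Q$ and evaluated at its own location $(u_i,v_i)$. Let $d_b$ be the change in this expectation when $\varepsilon_b$ is flipped.

*Step 3: A Fourier estimate.* Fix $u_1,\dots,u_j$ and take the Fourier transform of $d_b$ in $v_1,\dots,v_j$. By independence, it is the product of:

- $\prod_i\hat\Theta(\omega_i)$, where $|\hat\Theta(\omega)|^2\le C/(1+\omega^2)$;
- $\hat\varphi\big(\sum_i\omega_i\chi(u_i)\Phi(u_i)\big)$;
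- factors of modulus at most one, arising from the other labels;
- $\pm\int M_s(y)\,(\pi_1-\pi_0)(ds)$, where $y$ lists $\rho\psi_b(u_i)\omega_i$ for the factors equal to $Q$.

The bumps have disjoint supports, on which $\chi=1$. Sum over $b$, apply Plancherel's identity and Lemma A2, and absorb powers of $j$ into $C^j$. By symmetry of the resulting bound in the indices,

$$\sum_b\|d_b\|_2^2\le C^j\iint\mathbb I(\chi(u_1)=1)\,\min(1,\rho|\omega_1|)^{2m}\,\Big|\hat\varphi\Big(\sum_i\omega_i\chi(u_i)\Phi(u_i)\Big)\Big|^2\prod_{i=1}^j\frac{d\omega_i\,du_i}{1+\omega_i^2}.\tag{A2}$$

The region $|\omega_1|\le1$ contributes at most $C^j\rho^{2m}$. Consider a region $R\le|\omega_1|\le2R$ with $R\ge1$. When $\chi(u_1)=1$, the argument of $\hat\varphi$ is $(y_0,\omega_1\Psi(u_1)+y')$, where

$$y_0=\omega_1+\sum_{i>1}\omega_i\chi(u_i),$$

and neither $y_0$ nor $y'$ depends on $u_1$. Since $\hat\varphi$ decreases rapidly,

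$$|\hat\varphi|^2\le C(1+y_0^2)^{-1}\big(1+\|\omega_1\Psi(u_1)+y'\|\big)^{-\nu-1}.$$

We now collect three factors.

1. We have $(1+\omega_1^2)^{-1}\le R^{-2}$.
2. By Lemma 1, the set of $u_1$ with $\|\omega_1\Psi(u_1)+y'\|\le t$ has volume at most $C(t/R)^\nu$. Integration over $u_1$ therefore contributes $CR^{-\nu}$.
3. Change variables from $\omega_1$ to $y_0$. The remaining weight is a product of $j$ unnormalized Cauchy densities, and the region lies in $\{|y_0|+\sum_{i>1}|\omega_i|\ge R\}$. Some coordinate there has absolute value at least $R/j$, so the region has weight at most $C^j/R$.

The region thus contributes at most $C^j\min(1,\rho R)^{2m}R^{-3-\nu}$ to (A2). Summing over $R=1,2,4,\dots$ gives $C^j\rho^{3+\nu}$, because $2m>3+\nu$. This proves (A1).

*Step 4: Conclusion.* The number of observations in a box is Poisson with bounded mean, and their locations are uniform under every prior. Since $F_\varepsilon\ge9^{-k}$, the squared Hellinger distances for one box, summed over $b$, are at most

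$$\sum_{k\ge1}\frac{C^k}{k!}\rho^{3+\nu}\le C\rho^{3+\nu}.$$

The $\ell^{-D}$ boxes are independent, and the data outside them have a fixed law. Subadditivity of $H^2$ and (1) give

$$\frac1B\sum_bH^2(\mathbb Q_\varepsilon,\mathbb Q_{\varepsilon^b})\le C\ell^{q-D}\rho^{3+\nu+q/\beta}=Cc_1^{3+\nu+q/\beta}.$$

Condition 3 holds for small $c_1$. Lemma A1 yields $\mathcal R_n(\mathcal D_1)\ge c(w\lambda)^2\asymp n^{-2\kappa}$.

For the remaining term, fix an admissible $e$, uniform covariates, binary outcomes and $\mu_0=1/2$. Let $\mu_1-1/2$ be a sum of bumps in $Z$, switched on by $\varepsilon$, of height $c_2h_0^\beta$ on cubes of side $h_0\asymp n^{-1/(2\beta+q)}$. For $q=0$, use one constant of that height. Flipping one coordinate gives $H^2\le Cc_2^2nh_0^{2\beta+q}\le1/4$ for small $c_2$. Lemma A1 gives $\mathcal R_n(\mathcal D)\ge cn^{-2\beta/(2\beta+q)}$. Since $\mathcal D_1\subset\mathcal D$, the theorem follows. $\square$

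### Appendix A.2

The cellwise frontier estimator follows the approach of [15]. We prove the bound that we need.

**Lemma A3.** *Let $\eta\le p\le L$, and let $g\in\mathcal H(\beta,L)$ take values in $[1/4,3/4]$. Suppose the pairs $(X_i,\xi_i)$ in (3) are independent and identically distributed, with $|\xi_i|\le1$. Suppose that, for a constant $\eta'>0$, $\mathbb E[\xi\mid X]\ge\eta'$ below $g$ and $\mathbb E[\xi\mid X]\le-\eta'$ above $g$. Put $T_I=\sup_I|\hat g-g|/w$. For large $n$,*

$$\mathbb P(T_I>t)\le C\exp(-ct)\qquad(t>0),$$

*and, for $u,u'\in I$,*

$$|(\hat g-g)(u)-(\hat g-g)(u')|\le C(1+T_I)\,w\,(\|u-u'\|/\ell)^{\bar\beta}.\tag{A3}$$

**Proof of Lemma A3.** Round the coefficients of the Taylor polynomial of $g$ to obtain $g_I\in\mathcal G_I$. After $I$ is rescaled to the unit cube, $g-g_I$ has supremum norm and $\bar\beta$-Hölder constant at most $Cw$. Applying equivalence of norms to the polynomial $\hat g-g_I$ gives (A3).

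Let $f\in\mathcal G_I$ satisfy $\sup_I|f-g_I|=tw$. Equivalence of norms gives $\int_I|f-g_I|\asymp tw\ell^D\asymp t/n$. The sign condition implies

$$\mathbb E[S_I(f)-S_I(g)]\le-cn\int_I|f-g|,$$

while $\mathbb E[S_I(g)-S_I(g_I)]\le C$. Hence $S_I(f)-S_I(g_I)$ has mean at most $C-ct$. It is a sum of independent bounded terms with total variance at most $Ct$.

By Bernstein's inequality, this sum is nonnegative with probability at most $\exp(-ct)$ once $t$ exceeds a constant. The number of $f\in\mathcal G_I$ within distance $tw$ of $g_I$ is bounded by a fixed polynomial in $t$. A union bound over unit shells in $t$ completes the proof. $\square$

**Proof of Theorem 2.** Put $\delta=b_1^\alpha$.

*Step 1: Relations between the scales.* We first show that

$$r^{\,2+q/\beta+(1+\nu)/\alpha}\ge n^{-2}.\tag{A4}$$

Write $y=q/\beta$. If $1+\nu\le2\alpha$, the exponent in (A4) is at most $2(2+y)$, and $r\ge n^{-1/(2+y)}$ suffices.

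Otherwise, $2\alpha\ge\max(d,3)$ forces $\beta<1$ and $\nu>2$. In that case

$$\kappa=\frac{3+2\nu}{(1+\nu)(3+\nu+y)}.\tag{A5}$$

Since $\alpha\ge3/2$, it suffices to check $\kappa\{2+y+2(1+\nu)/3\}\le2$. This is equivalent to $6+3y\le2\nu+2\nu^2$, which holds because $y\le\nu$ and $\nu>2$.

Inequality (A4) implies $\delta^2\le r$. We also have $\delta\le n^{-1/(3+\nu)}$, $\lambda\ge\ell^{D/(3+\nu)}$ and $w\le n^{-1/(1+\nu)}$. Thus, for large $n$,

$$\delta\log^2n\le\lambda,\qquad 4w\log^2n\le b_1,\qquad \lambda_x\le1\text{ in the strip}.\tag{A6}$$

*Step 2: The first three folds.* There is a constant $\epsilon_0>0$ with the following property. If two admissible triples have propensity scores satisfying $\|e-e_*\|_2\le\epsilon_0$, then $|e^--e_*^-|\le\eta/4$ below $g$ and $|e^+-e_*^+|\le\eta/4$ above $g$.

To see this, suppose otherwise. By the Arzelà–Ascoli theorem, we obtain two limiting triples with the same propensity score almost everywhere, whose pieces differ at a point of the corresponding closed side. Both jumps are at least $\eta$, so the two frontiers coincide. By continuity, the pieces then agree on their closed sides, a contradiction.

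For a sufficiently fine net, Hoeffding's inequality gives $\|e-e_*\|_2\le\epsilon_0$ with probability $1-O(\exp(-cn))$. On this event, $e-\bar e\ge\eta/4$ below $g$ and $e-\bar e\le-\eta/4$ above $g$. Lemma A3 therefore applies, conditionally on fold 1.

Let $\mathcal E$ be the event that $\|e-e_*\|_2\le\epsilon_0$ and $\max_IT_I\le\log^2n$. Its complement has probability $o(1/n)$. Since $\hat\theta_J$ is bounded, we may work on $\mathcal E$.

For small $b$, the kernel $K_b^+(x,\cdot)$ is supported in the cube. If $v\ge g(u)-b/2$, it is also supported above $g$, up to a null set. The symmetric statement holds for $K^-_b$. Both kernels reproduce polynomials of degree less than $\alpha$, so their bias on an $\alpha$-Hölder function is $O(b^\alpha)$.

On $\mathcal E$, points above or below the strip are on the corresponding side of $g$. By (A6), points in the strip are within vertical distance $b_1/2$ of $g$. Since $nb_1^{1+\nu}=\delta^{-2}$, the fourth-moment bound for a sample average gives, conditionally on folds 1 and 2,

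$$\mathbb E|\hat p(x)-p(x)|^4\le C\delta^4,\qquad \mathbb E|\hat e^\pm(x)-e^\pm(x)|^4\le C\delta^4,\tag{A7}$$

at every $x$ where the respective estimate is used.

*Step 3: Bias.* Write $\Pi f(x)=\int\Pi(x,x')f(x')\,dx'$ and

$$E(x)=|\Pi(ep)(x)-(ep)(x)|+|\Pi p(x)-p(x)|.$$

Given the first three folds,

$$\mathbb E[R_i\mid X_i=x]=\frac{\Pi(ep)-e_1\Pi p}{\hat p}(x)=(e-e_1)(x)+O\big(|e-e_1||p-\hat p|+E\big)(x).$$

Apply (2) to $e$ and to $1-e$. The conditional mean of $\Gamma_i$ given $X_i=x$ differs from $\tau(x)$ by at most $C\,\mathsf b(x)$, where

$$\mathsf b=|e-e_1|\big(|e-e_2|+|p-\hat p|\big)+E.$$

Outside the strip, (A7) bounds the root mean square of the first term by $C\delta^2$, and $E\le Cb_2^\alpha$.

Inside the strip, $e(x)$ equals $e^+(x)$ or $e^-(x)$, so one of the two nodes is accurate. The first term has root mean square at most $C\delta$. For fixed $u$, its integral over $v$ in the strip has root mean square at most $Cw\delta\log^2n\le Cw\lambda$.

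It remains to bound $E$ in the strip. By (A3), every $(u',v')\in B(x)$ satisfies

$$|(v'-g(u'))-(v-g(u))|\le C(1+T_I)w\lambda_x.\tag{A8}$$

In particular, $B(x)$ lies in the cube and has diameter at most $C\ell^{\bar\beta}\lambda\log^6n$. If $B(x)$ lies on one side of $g$, then $E(x)$ is at most a constant times this diameter, because $p$ and $e^\pm$ are Lipschitz. Such points contribute at most $Cw\lambda\,\ell^{\bar\beta}\log^8n\le Cw\lambda$ to $\int E(u,v)\,dv$.

If $B(x)$ meets both sides, (A8) gives $|v-g(u)|\le C(1+T_I)w\lambda_x$. Since $\lambda_x\le1$, this implies $t(x)\le C(1+T_I)$. Substituting into the definition of $\lambda_x$ gives

$$|v-g(u)|\le C(1+T_I)^3w\lambda.$$

The function $E$ is bounded, and Lemma A3 bounds all moments of $T_I$. Combining these estimates by Minkowski's inequality, we obtain, for every $u$,

$$\mathbb E\Big[\mathbb I(\mathcal E)\Big(\int_0^1\mathsf b(u,v)\,dv\Big)^2\Big]\le C(\delta^2+b_2^\alpha+w\lambda)^2\le Cr^2.\tag{A9}$$

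*Step 4: Variance.* The kernel $\Pi$ satisfies

$$\sup_x\int|\Pi(x,x')|\,dx'+\sup_{x'}\int|\Pi(x,x')|\,dx\le C.\tag{A10}$$

Outside the strip, this holds because $\Pi$ uses finitely many translation-invariant kernels. Inside, $|B(x)|\asymp w\ell^D\lambda_x^{1+\nu}$. If $x'\in B(x)$, then $|t(x)-t(x')|\le1$, so $\lambda_x\asymp\lambda(1+t(x'))^2$. For fixed $x'$, the set of such $x$ therefore has volume at most a constant times any of these volumes $|B(x)|$. This proves (A10).

Integrating $1/|B(x)|$ over the strip gives

$$\iint\Pi^2\le Cb_2^{-1-\nu}+C\ell^{-D}\lambda^{-1-\nu}\int_0^\infty\frac{dt}{(1+t)^{2+2\nu}}\le C\big(b_2^{-1-\nu}+\ell^{-D}\lambda^{-1-\nu}\big).\tag{A11}$$

Given the first three folds, $\hat\gamma$ is a vector-valued U-statistic of order two, and $\|\phi\|^2\le Ch^{-q}$. By (A10) and Assumption 1, its two one-variable projections have second moments at most $Ch^{-q}$. Its kernel has second moment at most $Ch^{-q}(1+\iint\Pi^2)$. The Hoeffding decomposition bounds the trace of its conditional covariance by

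$$Ch^{-q}\Big(\frac1n+\frac{b_2^{-1-\nu}}{n^2}+\frac{\ell^{-D}\lambda^{-1-\nu}}{n^2}\Big).$$

Recall that $h^{-q}\asymp r^{-q/\beta}$. The first term is $O(r^2)$ by the definition of $r$, and the second is $O(r^2)$ by (A4). For the third, use $r\ge cw\lambda$, $n^{-1}\asymp w\ell^D$ and (1) to obtain the bound

$$Cw^2\ell^{D-q}\lambda^{-1-\nu-q/\beta}=Cw^2\lambda^2\le Cr^2.$$

*Step 5: The final regression.* By Assumption 4, there is a vector $\vartheta$ with $\|\theta-\phi^\top\vartheta\|_\infty\le Cr$. Its block on each cube has squared norm at most $Ch^q$. Put $\Sigma=\mathbb E[\phi(Z)\phi(Z)^\top]$, which is block diagonal with eigenvalues at least $\eta$. Bessel's inequality, (A9) and Step 4 give

$$\mathbb E\big[\mathbb I(\mathcal E)\|\hat\gamma-\Sigma\vartheta\|^2\big]\le Cr^2.$$

Each block of the empirical Gram matrix has mean squared Frobenius error at most $C/(nh^q)$. Raising its eigenvalues to $\eta$ is a projection onto a convex set containing the true block, so it cannot increase this error. Summing over the $h^{-q}$ blocks gives $\mathbb E\|(\hat\Sigma-\Sigma)\vartheta\|^2\le Ch^{-q}/n\le Cr^2$. Finally,

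$$\|\hat\Sigma^{-1}\hat\gamma-\vartheta\|\le\eta^{-1}\big(\|\hat\gamma-\Sigma\vartheta\|+\|(\hat\Sigma-\Sigma)\vartheta\|\big).$$

The basis is orthonormal, the density of $Z$ is at most $L$, and clipping cannot increase the error. Hence the EMSE is at most $Cr^2$. $\square$

### Appendix A.3

**Proof of Theorem 3.** For the upper bound, apply Lemma A3 to the frontier $\tilde g$ with $\xi=W(Y-1/2)$. The conditional mean of $\xi$ is at least $1/18$ below $\tilde g$ and at most $-1/18$ above it. Substituting the estimated frontier into (5) gives EMSE at most $Cw^2$.

For the lower bound, we match moments of $(e,e\mu_1)$. A related device is used for discrete covariates in [22]. Put $t_j=1/3+j/(3J)$ for $0\le j\le J$. Lagrange interpolation gives weights $a_j$ with $\sum_ja_jP(t_j)=P(0)$ for every polynomial $P$ of degree at most $J$. Define a signed measure on pairs $(e,\mu_1)$ by

$$\sigma=\sum_{j=0}^Ja_j\big(\delta_{(t_j,\,2/3)}-\delta_{(t_j,\,1/3)}\big),$$

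where $\delta_{(\cdot,\cdot)}$ denotes a point mass. For every bivariate polynomial $P$ of degree at most $J$,

$$\int P(e,e\mu_1)\,d\sigma=P(0,0)-P(0,0)=0.$$

On the other hand, $\int\mu_1\,d\sigma=1/3$. Let $\pi_1,\pi_0$ be the normalized positive and negative parts of $\sigma$.

Let $\rho=c_1\ell^{(D-q)/(J+1)}$, and use the rescaled coordinates and the function $\chi$ from Appendix A.1. Label the cells by their first $q$ coordinates, so that $B=\ell^{-q}$. In each cell with label $b$, independently draw $(t_j,\mu)\sim\pi_{\varepsilon_b}$. Set $g_1,\dots,g_j$ equal to $\rho\chi$, and set the other propensity frontiers equal to zero. Set $\tilde g=\rho\chi$ if $\mu=2/3$, and $\tilde g=0$ otherwise.

The resulting distribution belongs to $\mathcal D_J$. The draw affects only the region $0<v\le\rho\chi(u)$, where $(e,\mu_1)=(t_j,\mu)$.

The number $k$ of observations in this region is Poisson with mean $O(\rho)$. Their likelihood is a polynomial of degree at most $k$ in $(e,e\mu_1)$. The two mixtures therefore agree on the event $k\le J$, and their squared Hellinger distance is at most $C\rho^{J+1}$. Hence

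$$\sum_bH^2(\mathbb Q_\varepsilon,\mathbb Q_{\varepsilon^b})\le C\ell^{-D}\rho^{J+1}\le B/4$$

for small $c_1$. By (5), condition 1 of Lemma A1 holds with $\Delta\asymp w\rho$. The prior variance of $\theta(z)$ is $O(w^2\rho^2\ell^{D-q})=o(\Delta^2)$. Lemma A1 gives $\mathcal R_n(\mathcal D_J)\ge c(w\rho)^2$, as claimed. $\square$

### Appendix A.4

**Proof of Corollary 1.** By Theorems 1 and 2, the minimax risk is $O(1/n)$ exactly when $\kappa\ge1/2$. For $\beta\le1$, formula (A5) with $y=0$ turns this into $\nu^2\le3$, that is, $\beta\ge D/\sqrt3$. For $\beta\ge1$, it becomes $\beta\ge D(D+1)/(D+3)$. These two conditions give part 1.

For part 2, we have $\kappa>1/2$. We also have $2\alpha>1+\nu$: either $\beta\ge1$ and $1+\nu=d$, or $\beta<1$ and $1+\nu<3$. Hence $\delta^2=o(n^{-1/2})$.

On fold 3, fit bounded, $L_2$-consistent estimators $\hat\mu_0,\hat\mu_1$. Clipped nearest-neighbor estimators suffice, since they are consistent for every distribution with square-integrable outcomes [23]. Take $b_2=b_1^2$. In (4), replace $Y_i$ by $Y_i-\hat\mu_{W_i}(X_i)$ and add $\hat\mu_1(X_i)-\hat\mu_0(X_i)$. Average the resulting pseudo-outcomes over fold 4.

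By the first inequality in (A9), the conditional bias is $O_P(\delta^2+w\lambda)=o_P(n^{-1/2})$. By (A11), the degenerate part of the U-statistic has conditional variance $O(\delta^4+w^2\lambda^2)=o(1/n)$ on $\mathcal E$.

Consider the two linear parts. The conditional means of the weights in (4) are bounded by (A10). By (A9), they converge in $L_1$, and hence in $L_2$, to $1/e$ and $1/(1-e)$ in probability. The projection on unit $i$ therefore converges in $L_2$ to $\Gamma^*$ in probability. The projection on unit $j$ is bounded in absolute value by

$$C\int\big(1+|\Pi(x,X_j)|\big)\sum_{a=0}^1|\hat\mu_a-\mu_a|(x)\,dx.$$

This tends to zero in $L_2$ in probability, by (A10) and Schur's test.

The estimator thus equals the average of $\Gamma^*$ over fold 4 plus $o_P(n^{-1/2})$. Rotate the roles of the four folds and average the four estimators. The central limit theorem gives the result. $\square$
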